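# Approximating Fair $k$-Min-Sum-Radii in Euclidean Space for Any Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-min-sum-radii problem, a set of $n$ points has to be divided into at most $k$ clusters whose radii have the smallest possible sum. We consider points in $\mathbb R^d$ and require every cluster to satisfy a *mergeable* constraint, that is, one that survives taking the union of two clusters. The usual notions of group fairness are of this kind.

Drexler, Hennes, Lahiri, Schmidt and Wargalla gave a PTAS for this setting when $k$ is constant. Recent approximation schemes allow arbitrary $k$, but they do not treat constraints on the clusters.

We give a randomized PTAS for every mergeable constraint when both $k$ and $d$ are part of the input. It runs in time $d\cdot n^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ and accesses the constraint only through a feasibility test. The problem is W[1]-hard with respect to $1/\varepsilon$, so some dependence of the exponent on $\varepsilon$ is to be expected. For small $k$, we also give a scheme with running time $O(k(48/\varepsilon)^k nd)$.

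## 1 Introduction

The *$k$-min-sum-radii* problem ($k$-MSR) asks for a partition of a point set $P$ into at most $k$ clusters and charges every cluster its radius. Unlike $k$-center, which only sees the largest cluster, it rewards an improvement of any cluster. Unlike $k$-median, it does not let a distant point hide in an average over many points.

The approximability of the unconstrained metric problem was settled recently. Charikar and Panigrahy [CP04] gave the first constant factor, and Gibson et al. [GKK+10] a quasi-polynomial approximation scheme. Grandoni, Gupta and Yadav [GGY26] then found a randomized PTAS. Feng et al. [FJF+27] gave a deterministic one with running time $n^{O(\log(1/\varepsilon))}$ that also allows outliers. Both schemes slightly enlarge balls and regard everything inside them as covered. This changes which points form a cluster, so it need not preserve a constraint on the clusters.

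Such constraints arise in fair clustering [CKLV17]. Given groups $G_h\subseteq P$, which may overlap, one demands
$$\alpha_h|C|\le |C\cap G_h|\le\beta_h|C|$$
for every cluster $C$ and every $h$. If two disjoint clusters satisfy these inequalities, then so does their union. Constraints with this property are called *mergeable*. Lower bounds on the size or weight of a cluster are further examples, and so is any conjunction of mergeable constraints.

Drexler et al. [DHL+23] compute a $(1+\varepsilon)$-approximation for Euclidean $k$-MSR under any mergeable constraint in time $d\cdot n^{\mathrm{poly}(k,1/\varepsilon)}f(k,\varepsilon)$. If the corresponding constrained $k$-center problem has a polynomial-time constant-factor approximation, their bound improves to $d\cdot\mathrm{poly}(n)f(k,\varepsilon)$. Their analysis gives $f(k,\varepsilon)=k^{O(k^7/\varepsilon^6)}$. We are not aware of an approximation scheme for arbitrary mergeable constraints whose running time is polynomial in $k$.

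### Our Result

We remove the restriction to constant $k$, and we need no $k$-center algorithm. In the following bounds, a feasibility test counts as one operation.

**Theorem 1.** *For every $0<\varepsilon<1/2$, a $(1+\varepsilon)$-approximation for Euclidean $k$-MSR under an arbitrary mergeable constraint can be computed, with probability at least $2/3$, in time*
$$d\cdot n^{O(\varepsilon^{-2}\log(1/\varepsilon))}.$$
*It can also be computed in time $(1/\varepsilon)^{O(d)}\,n^{O(1)}$. The hidden constants are absolute, and the output is always feasible.*

In every fixed dimension, the second bound is a fully polynomial scheme. For small $k$, a much simpler algorithm improves on both running times of [DHL+23], even without randomization.

**Theorem 2.** *The guarantee of Theorem 1 can be achieved in time $O(k(48/\varepsilon)^k\,nd)$. It can be achieved deterministically in time $(k/\varepsilon)^{O(k)}\,nd$.*

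Theorem 1 has $\varepsilon$ in the exponent of $n$, and Theorem 2 is exponential in $k$. It is unlikely that one algorithm avoids both.

**Theorem 3.** *If $k$ and $d$ are part of the input, then computing a $(1+\varepsilon)$-approximation for Euclidean $k$-MSR is W[1]-hard with respect to $1/\varepsilon$, even without constraints.*

**How We Obtain the PTAS.** Under an unknown mergeable constraint, the only sets that are sure to be feasible are exact unions of clusters of a feasible solution. A ball that approximates an optimal ball is therefore not enough. It may catch one point of a tiny neighboring cluster and become infeasible. Drexler et al. avoid this by merging clusters until they are separated by margins. The losses of successive merges multiply, so the margins have to shrink with $k$.

We do not create margins. Instead, we bound from below the *volume* of the set of balls that cut no cluster of a near-optimal solution and are almost paid for by the clusters they contain. The relative volume of this set is at least $\varepsilon^{O(d)}$, up to a factor polynomial in $n$, however many tiny clusters there are. After a reduction to $O(\varepsilon^{-2}\log n)$ dimensions, polynomially many random balls contain such a ball. We then show that $P$ can be covered by balls of this kind that barely overlap. The algorithm has three parts:

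- Sample polynomially many balls.
- List the feasible sets that consist of one sampled ball minus a constant number of others.
- Assemble a cheap partition of $P$ from this list by dynamic programming.

The geometric argument in Sections 2.2 and 2.3 is our main contribution. It combines two classical ideas. One is the radius-weighted sum of balls from the covering theorem of Goodman and Goodman [GG45]. The other is Bang's method [Ban51] of avoiding a family of planks by maximizing a potential over sign patterns. Bakaev and Polyanskii [BP26] use Bang's construction as a volume-preserving piecewise translation, and Lemma 8 is an analogue of this for balls.

The decomposition behind the dynamic program is a variant of the sampling procedure of Feng et al. [FJF+27]. Dense pivots, the charging of splits to the clusters a pivot reaches, the protection of earlier splits, and independent copies of subproblems all appear there. We need a statement about exact partitions into listed sets, so we give a full proof. It uses truncated exponential radii as in [Bar96] and telescoping size ratios as in [MN07].

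**Further Related Work.** In general metrics, mergeable constraints have been treated by constant-factor approximations whose running time is exponential in $k$ [CDH+24, BC25, Gad26]. Constant factors in polynomial time are known for lower bounds [BERW24] and for certain fairness notions [BBC25]. For doubling dimension $d$, Banerjee et al. use dynamic programming over hierarchical partitions to exploit the sparsity of optimal solutions [BBGH24]. They also give a scheme with running time $O(kn)+(1/\varepsilon)^{O(dk)}$ [BBGH25].

Abrahamsen et al. [ABM+24] and da Fonseca and Gerard [FG26] solve the unconstrained Euclidean problem exactly for small $k$ and fixed $d$. They cut along directions determined by the minimum enclosing ball. Theorem 2 rests on an averaged, approximate form of the Split Lemma of [FG26]. The instances in Theorem 3 encode the search for a smallest ball containing a prescribed number of points, which is strongly NP-hard in high dimension [She15].

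**Preliminaries.** The input $P\subset\mathbb R^d$ consists of $n\ge2$ points, some of which may share a location, and $k\le n$. We write $B(c,r)$ for the closed ball with center $c$ and radius $r$. The radius of the minimum enclosing ball of $X$ is $\operatorname{cost}(X)$. A *$k$-clustering* is a partition of $P$ into at most $k$ nonempty clusters, and its cost is the sum of their costs. A set $Y$ *splits* a set $D$ if it meets $D$ without containing it.

A *mergeable constraint* declares some subsets of $P$ *feasible*, such that the union of two disjoint feasible sets is feasible. A clustering is feasible if all its clusters are. We assume that $P$ is feasible, since otherwise there is no solution. The least cost of a feasible $k$-clustering is $\mathrm{opt}$. We work on a real RAM with elementary functions and uniform random reals.

We use three known facts.

- **(F1)** $\operatorname{cost}(X)^2$ is the maximum, over probability distributions $\mu$ on $X$, of the variance $\frac12\sum_{p,q}\mu_p\mu_q\|p-q\|^2$. This is the dual of the minimum enclosing ball problem; see [Yıl08].
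- **(F2)** For $0<\delta<1$, one can compute in time $O(|X|d/\delta)$ a distribution on $O(1/\delta)$ points of $X$ whose mean $o$ and variance $\nu$ satisfy $X\subseteq B(o,(1+\delta)\sqrt\nu)$ [Yıl08, Section 3]. By (F1), this approximates $\operatorname{cost}(X)$ within a factor of $1+\delta$.
- **(F3)** For $0<\delta<1$, a suitably scaled Gaussian linear map into $O(\delta^{-2}\log n)$ dimensions multiplies all distances in $P$ by factors in $[1,1+\delta]$, with probability at least $9/10$. This is the Johnson–Lindenstrauss lemma [JL84].

## 2 $k$-Min-Sum-Radii with Mergeable Constraints and Arbitrary $k$

We first show how to compete with a given clustering when its clusters occur in a known list. This is possible if the clustering is sparse in the following sense. Throughout, $K=104$.

**Definition 4.** Let $0<\lambda\le H$. A clustering $\mathscr D$ is *$(\lambda,H)$-sparse* if its clusters have diameter at most $H$ and the following hold for every $x\in P$:

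- **(S1)** $\sum_{D\in\mathscr D:\,D\cap B(x,R)\neq\emptyset}\min\{\operatorname{diam}(D),R\}\le KR$ for all $R>0$.
- **(S2)** At most $K$ clusters meet $B(x,\lambda)$.

### 2.1 The Carving Algorithm and the Reconstruction Lemma

Set $R_i=nH/2^i$ and $\rho_i=R_i/16$. Let $\ell$ be the least index with $R_\ell\le\lambda$. Algorithm 1 records subsets of $P$ that will guide the dynamic program. We call its parameter $i$ the *level*.

> **Algorithm 1:** Carving$(Y,i,j)$
>
> 1. Record $Y$. If $i=\ell$, return.
> 2. Set $\beta=4\ln(2j)/\rho_i$. Perform $(2j)^{272K+2}$ independent *trials*, each as follows.
>    1. Set $Y'\gets Y$.
>    2. Perform the following *step* $2j^2-j$ times, stopping early if $Y'=\emptyset$:
>       - Choose $x\in Y'$ maximizing $|Y'\cap B(x,\rho_i)|$.
>       - Draw $\tau\in[0,2\rho_i]$ with density proportional to $e^{-\beta\tau}$.
>       - Remove the *piece* $Q=Y'\cap B(x,\rho_i+\tau)$ from $Y'$, and record the *remainder* $Y'$.
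>    3. For every piece $Q$, make $4j^2$ independent calls Carving$(Q,i+1,1)$.
>    4. If $Y'\ne\emptyset$, make $4j^2$ independent calls Carving$(Y',i,2j^2)$.

To start, join two points of $P$ if their distance is at most $H$, and order the connected components arbitrarily. Record every union of an initial segment of components. For every component $Z$, make $n+1$ independent calls Carving$(Z,0,1)$. Components have diameter at most $R_0$, and $6\rho_i\le R_{i+1}$. Hence every argument at level $i$ has diameter at most $R_i$.

Fix a clustering $\mathscr D$ and a number $m\ge K$. A recorded set is *resolved* if it splits at most $m$ clusters of $\mathscr D$ and, in addition, either meets at most $K$ clusters or is the disjoint union of two nonempty resolved sets.

**Lemma 5.** *Given the pairwise distances, the procedure above takes time $(nH/\lambda)^{O(1)}$. There is an absolute constant $m$ such that, for every fixed $(\lambda,H)$-sparse clustering, $P$ is resolved with probability at least $1/2$.*

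The proof is in Appendix A.1. The lemma yields the following reconstruction procedure.

**Lemma 6.** *Let $\mathcal L$ be a list of nonempty subsets of $P$ with weights $w\ge0$. There is an algorithm with running time $d\,(n(|\mathcal L|+1)H/\lambda)^{O(1)}$ that reports failure or returns a $k$-clustering made of members of $\mathcal L$. If $\mathscr D\subseteq\mathcal L$ is a $(\lambda,H)$-sparse $k$-clustering, then with probability at least $1/2$ it returns a clustering of weight at most $w(\mathscr D)$.*

*Proof.* Run the procedure of Lemma 5. Let $\mathcal X$ consist of $\mathcal L$ and all nonempty sets obtained from a recorded set by deleting the points of at most $2m$ members of $\mathcal L$. For $X\in\mathcal X$ and $1\le q\le k$, let $M[X,q]$ be the minimum of the following values, or $\infty$ if there are none:

- $w(X)$, if $X\in\mathcal L$;
- $M[X_1,q_1]+M[X_2,q_2]$, where $X$ is the disjoint union of $X_1,X_2\in\mathcal X$ and $q=q_1+q_2$.

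The table can be filled within the stated time, in order of increasing $|X|$. A finite entry $M[P,k]$ yields a $k$-clustering of that weight.

For a resolved set $Y$, let $Y^\circ$ be the union of the clusters of $\mathscr D$ that lie inside $Y$. We claim that if there are $q\ge1$ such clusters, then $M[Y^\circ,q]$ is at most their total weight.

The set $Y^\circ$ arises from $Y$ by deleting the points of at most $m$ clusters. The recurrence can therefore detach up to $m$ further clusters, one at a time, without leaving $\mathcal X$. If $Y$ meets at most $K$ clusters, this proves the claim. Otherwise $Y$ is the disjoint union of resolved sets $Y_1$ and $Y_2$. A cluster inside $Y$ that lies in neither of them is split by $Y_1$, so there are at most $m$ such clusters. Detaching them leaves $Y_1^\circ\cup Y_2^\circ$, and we apply induction to those of $Y_1^\circ,Y_2^\circ$ that are nonempty. For $Y=P$, the claim gives the lemma. ∎

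### 2.2 Guessing the Balls

In this and the next subsection, fix $0<\delta\le1/6000$, $\lambda>0$ and $H\ge3(\mathrm{opt}+n\lambda)$.

For the analysis, choose a feasible $k$-clustering $(C_i)_{i\in I}$ that minimizes the sum of the numbers $r_i=\max\{\lambda,\operatorname{cost}(C_i)\}$. Among the minimizers, take one with the fewest clusters. Let $B_i\supseteq C_i$ be a ball of radius $r_i$, and write $r(F)=\sum_{i\in F}r_i$ for $F\subseteq I$. Then $r(I)\le\mathrm{opt}+n\lambda$. Since the clusters with indices in $F$ could be merged, minimality gives the following property.

- **(M)** If $F\ne\emptyset$ and a ball of radius $s$ contains $B_i$ for all $i\in F$, then $r(F)\le s$. The inequality is strict if $|F|\ge2$.

We identify a ball $B(c,r)$ of positive radius with the vector $(rc,r)\in\mathbb R^d\times\mathbb R_{>0}$. The *volume* of a set of balls is its Lebesgue measure in these coordinates, so the volume element is $r^d\,\mathrm dc\,\mathrm dr$. Adding vectors defines a sum of balls,
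$$B(x,a)\oplus B(y,b)=B\Big(\frac{ax+by}{a+b},\,a+b\Big).$$
If two balls intersect, their sum contains both. Indeed, its center is then within distance $b$ of $x$ and within distance $a$ of $y$.

On $\mathbb R^d\times\mathbb R_{>0}$, define
$$\Phi(v,r)=\frac{r^3}{3}+\frac{\|v\|^2}{r}.$$
Both terms are convex. The first is strictly convex along lines on which $r$ varies, and the second along lines on which $r$ is constant. Thus $\Phi$ is strictly convex. For $A=B(x,a)$ and $B=B(y,b)$, expanding gives
$$g(A,B):=\Phi(A\oplus B)-\Phi(A)-\Phi(B)=\frac{ab}{a+b}\Big((a+b)^2-\|x-y\|^2\Big).\tag{1}$$
In particular, $g(A,B)\ge0$ if and only if $A$ and $B$ intersect.

For nonempty $F\subseteq I$, set
$$B_F=\bigoplus_{i\in F}B_i,\qquad \Psi(F)=\Phi(B_F)-\sum_{i\in F}\Phi(B_i).$$
The ball $B_F$ has radius $r(F)$, and $\Psi$ vanishes on singletons. We let $B_\emptyset$ be the zero vector.

**Lemma 7.** *We have $\Psi(F)\le0$ for all nonempty $F\subseteq I$.*

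*Proof.* Let $F$ maximize $\Psi$, and suppose that $\Psi(F)>0$. Then $|F|\ge2$. For every $i\in F$,
$$g(B_{F\setminus\{i\}},B_i)=\Psi(F)-\Psi(F\setminus\{i\})\ge0,$$
so $B_i\subseteq B_F$. As $B_F$ has radius $r(F)$, this contradicts (M). ∎

Fix a nonempty $U\subseteq I$, which will stand for the clusters that are not yet covered. We turn an arbitrary ball $W$ into one that splits no $B_i$ with $i\in U$. Let $F_U(W)$ be the subset $F\subseteq U$ that maximizes
$$\operatorname{val}_W(F)=\Phi(W\oplus B_F)-\Phi(W)-\sum_{i\in F}\Phi(B_i).$$
Ties are broken in favor of larger cardinality, and then by a fixed order. Define $T_U(W)=W\oplus B_{F_U(W)}$.

**Lemma 8.** *Let $F=F_U(W)$ and $A=T_U(W)$.*

1. *For every nonempty $F'\subseteq U\setminus F$, we have $g(A,B_{F'})<-\Psi(F')$.*
2. *We have $B_i\subseteq A$ for $i\in F$, and $B_i\cap A=\emptyset$ for $i\in U\setminus F$.*
3. *The map $T_U$ is injective and preserves volume.*

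*Proof.* 1. By the choice of $F$,
$$0>\operatorname{val}_W(F\cup F')-\operatorname{val}_W(F)=g(A,B_{F'})+\Psi(F').$$

2. For $i\in U\setminus F$, apply the first part with $F'=\{i\}$. For $i\in F$, we have
$$g(W\oplus B_{F\setminus\{i\}},B_i)=\operatorname{val}_W(F)-\operatorname{val}_W(F\setminus\{i\})\ge0.$$
These two balls therefore intersect, and their sum $A$ contains $B_i$.

3. Suppose that also $T_U(W')=A$. Let $F'=F_U(W')$, and let $z$ be the vector $W-W'$. Then $W\oplus B_{F'}=A+z$ and $W'\oplus B_F=A-z$. Adding the inequalities $\operatorname{val}_W(F)\ge\operatorname{val}_W(F')$ and $\operatorname{val}_{W'}(F')\ge\operatorname{val}_{W'}(F)$ gives
$$2\Phi(A)\ge\Phi(A+z)+\Phi(A-z).$$
Strict convexity forces $z=0$, so $T_U$ is injective. The value of $F_U$ divides the space of balls into finitely many Borel sets, and $T_U$ is a translation on each of them. Their images are disjoint, so volume is preserved. ∎

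The radius of $T_U(W)$ exceeds $r(F_U(W))$ by exactly the radius of $W$. We therefore look for many balls $W$ that are small compared with their image. They must not be too small, or they would have too little volume.

Call a nonempty $F\subseteq I$ *dense* if $\Psi(F)\ge-\delta\,r(F)^3$. Singletons are dense. Fix a dense $F^*\subseteq U$ of maximum total radius, and write $\sigma(U)=r(F^*)$. A *seed for $U$* is a ball whose center is within distance $\sigma(U)/2$ of the center of $B_{F^*}$ and whose radius lies in $[4\delta\sigma(U),8\delta\sigma(U)]$. Let $\mathcal A(U)$ be the image of the set of seeds under $T_U$.

**Lemma 9.** *Let $W$ be a seed for $U$ of radius $t$. Put $\sigma=\sigma(U)$, $F=F_U(W)$ and $s=r(F)$, so that $A=T_U(W)$ has radius $a=s+t$. Then $F\ne\emptyset$, and*

1. *$\sigma/2\le a\le17\sigma$ and $a\le(1+16\delta)s$,*
2. *$-\Psi(F)\le tsa$,*
3. *the centers of $A$ and $B_F$ are within distance $t$ of each other.*

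*Proof.* By (1) and the definition of a seed,
$$\operatorname{val}_W(F^*)=g(W,B_{F^*})+\Psi(F^*)\ge\tfrac34t\sigma^2-\delta\sigma^3\ge\tfrac12t\sigma^2.$$
Since $\operatorname{val}_W(\emptyset)=0$, the set $F$ is nonempty, and
$$\tfrac12t\sigma^2\le g(W,B_F)+\Psi(F)\le ts(s+t)+\Psi(F).\tag{2}$$
This gives the second claim. Together with Lemma 7, it also gives $g(W,B_F)>0$. Hence $B_F\subseteq A$, and the third claim follows.

Lemma 7 and (2) further show that $s(s+t)\ge\sigma^2/2$. As $t\le\sigma/2$, we get $s\ge\sigma/2$, and thus $t\le8\delta\sigma\le16\delta s$. Finally,
$$-\Psi(F)\le2ts^2\le16\delta\sigma s^2.$$
If $s>16\sigma$, then $F$ would be dense, contrary to the choice of $F^*$. So $s\le16\sigma$ and $a\le17\sigma$. ∎

The algorithm does not know the sets $\mathcal A(U)$, but it can hit all of them at once.

**Lemma 10.** *Given $P,\delta,\lambda,H$, one can sample a set $\mathcal S$ of $O\big(n^2(600/\delta)^{d+1}\log(H/\lambda)\big)$ balls that, with probability at least $1/2$, contains a member of $\mathcal A(U)$ for every nonempty $U\subseteq I$.*

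*Proof.* Let $h=\lceil\log_2(17H/\lambda)\rceil$. To draw one ball, choose $p\in P$ and $\bar a\in\{\lambda,2\lambda,4\lambda,\dots,2^h\lambda\}$ uniformly. Then draw a radius $a\in(0,\bar a]$ with density proportional to $a^{2d}$, and a center uniformly from $B(p,a)$. Given $p$ and $\bar a$, this is the uniform distribution on the balls of radius at most $\bar a$ that contain $p$. These have volume at most $\omega_d\bar a^{2d+1}$, where $\omega_d$ is the Lebesgue measure of the unit ball in $\mathbb R^d$.

Fix $U$ and let $\sigma=\sigma(U)\in[\lambda,H]$. By Lemma 8, $\mathcal A(U)$ has the same volume as the set of seeds, which is at least $\omega_d(\sigma/2)^d(4\delta\sigma)^{d+1}$. By Lemmas 8 and 9, every member of $\mathcal A(U)$ contains a point of $P$ and has radius at most $17\sigma$. One of the choices for $\bar a$ lies in $[17\sigma,34\sigma]$. Hence one sample belongs to $\mathcal A(U)$ with probability at least
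$$\frac1{n(h+1)}\cdot\frac{(\sigma/2)^d(4\delta\sigma)^{d+1}}{(34\sigma)^{2d+1}}\ \ge\ \frac{(\delta/600)^{d+1}}{n(h+1)}=:\eta .$$
Take $\lceil(n+1)/\eta\rceil$ independent samples. There are at most $2^n$ sets $U$, so some $\mathcal A(U)$ is missed with probability at most $2^ne^{-(n+1)}<1/2$. ∎

### 2.3 Cheap, Sparse and Almost Disjoint Coverings

We now cover $P$ greedily with sampled balls. The first part of Lemma 8 keeps later balls from reaching far into earlier ones. This gives both sparsity and a short description of every cluster.

**Lemma 11.** *Suppose that $\mathcal S$ contains a member of every $\mathcal A(U)$. Then there is a feasible, $(\lambda,H)$-sparse $k$-clustering of cost at most $(1+16\delta)(\mathrm{opt}+n\lambda)$ in which every cluster has the form*
$$(P\cap A)\setminus\bigcup_{A'\in\mathcal S'}A'\qquad\text{with }A\in\mathcal S,\ \mathcal S'\subseteq\mathcal S,\ |\mathcal S'|\le1768.\tag{3}$$

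*Proof.* Start with $U_1=I$. While $U_j\ne\emptyset$, pick a seed $W_j$ for $U_j$ such that $A_j=T_{U_j}(W_j)$ belongs to $\mathcal S$. Set $F_j=F_{U_j}(W_j)$ and $U_{j+1}=U_j\setminus F_j$. Write $A_j=B(z_j,a_j)$, $s_j=r(F_j)$, $t_j=a_j-s_j$ and $\sigma_j=\sigma(U_j)$.

The sets $F_j$ are nonempty and partition $I$. By mergeability, the sets $D_j=\bigcup_{i\in F_j}C_i$ form a feasible $k$-clustering. By Lemma 8, the points of $D_j$ lie in $A_j$ and in no earlier ball. As the $D_j$ partition $P$, it follows that
$$D_j=(P\cap A_j)\setminus(A_1\cup\dots\cup A_{j-1}).\tag{4}$$
Lemma 9 gives $\sum_ja_j\le(1+16\delta)r(I)$. This proves the cost bound and shows that $\operatorname{diam}(D_j)\le2a_j\le H$.

*The balls are almost disjoint.* Let $j<l$. Since $U_l\subseteq U_j$, we have $\sigma_l\le\sigma_j$. Lemma 9 then yields
$$\min\{a_j,a_l\}\ge\sigma_l/2\ge a_l/34.\tag{5}$$
Let $y$ be the center of $B_{F_l}$, and let $\xi=a_j+s_l-\|z_j-y\|$. Note that $F_l\subseteq U_j\setminus F_j$. If $\xi>0$, then (1) and Lemmas 8 and 9 give
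$$a_js_l\,\xi\le g(A_j,B_{F_l})\le-\Psi(F_l)\le t_ls_la_l.$$
So in any case $\xi\le34t_l$. Since $\|y-z_l\|\le t_l$ and $s_l=a_l-t_l$, we obtain $\|z_j-z_l\|\ge a_j+a_l-36t_l$. Moreover, $36t_l\le288\delta\sigma_l\le576\delta\min\{a_j,a_l\}$. Therefore
$$\|z_j-z_l\|\ge a_j+a_l-\tfrac1{10}\min\{a_j,a_l\}.\tag{6}$$

*Few balls are close to any point.* We claim that for all $x\in\mathbb R^d$ and $R>0$,
$$\sum_{j:\,A_j\cap B(x,R)\ne\emptyset}\min\{a_j,R\}\le52R.\tag{7}$$
The balls in this sum with $a_j\le12R$ lie in $B(x,25R)$. By (M), their values $s_j$ add up to at most $25R$. As $a_j\le2s_j$, they contribute at most $50R$.

It remains to show that at most two balls in the sum have radius above $12R$. Suppose there are three, and take $x$ as the origin. Among any three vectors there are two, $z$ and $z'$, with $\langle z,z'\rangle\ge-\frac12\|z\|\|z'\|$. Apply this to the three centers, and let $a\ge b>12R$ be the radii belonging to $z$ and $z'$. Then $\|z\|\le a+R$ and $\|z'\|\le b+R$, so
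$$\|z-z'\|^2\le(a+R)^2+(a+R)(b+R)+(b+R)^2\le\Big(a+R+\tfrac34(b+R)\Big)^2.$$
By (6), $\|z-z'\|\ge a+\frac9{10}b$. Together these give $b\le\frac{35}3R<12R$, a contradiction. This proves (7).

*Conclusion.* Since $D_j\subseteq A_j$ and $\operatorname{diam}(D_j)\le2a_j$, inequality (7) implies (S1). Since $a_j\ge\lambda$, it implies (S2) as well. Finally, apply (7) with $B(x,R)=A_l$. By (5), every earlier ball that meets $A_l$ contributes at least $a_l/34$. So there are at most $52\cdot34=1768$ of them, and (4) reduces to the form (3). ∎

### 2.4 The Main Result

Algorithm 2 puts the parts together.

> **Algorithm 2:** Clustering$(P,k,\delta)$
>
> 1. If grouping the points by location gives a feasible $k$-clustering, return it.
> 2. For every positive distance $\Lambda$ between points of $P$, repeat six times:
>    1. Set $\lambda=\delta\Lambda/n$ and $H=4n\Lambda$. Sample $\mathcal S$ as in Lemma 10.
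>    2. Let $\mathcal L$ be the list of all nonempty feasible sets of the form (3).
>    3. Using (F2), compute weights with $\operatorname{cost}(X)\le w(X)\le(1+\delta)\operatorname{cost}(X)$ for $X\in\mathcal L$.
>    4. Run the algorithm of Lemma 6.
> 3. Return a clustering of least weight among those found, or $\{P\}$ if none was found.

*Proof of Theorem 1.* Set $\delta=\varepsilon/6000$. The output of Algorithm 2 is always a feasible $k$-clustering. If $\mathrm{opt}=0$, then merging the optimal clusters at each location shows that the first line succeeds.

Otherwise, let $\Lambda$ be the largest diameter of a cluster in an optimal solution. Then $\Lambda/2\le\mathrm{opt}\le n\Lambda$. Hence $n\lambda\le2\delta\,\mathrm{opt}$ and $H\ge3(\mathrm{opt}+n\lambda)$. By Lemmas 10, 11 and 6, each repetition for this $\Lambda$ finds, with probability at least $1/4$, a clustering of weight at most
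$$(1+\delta)(1+16\delta)(1+2\delta)\,\mathrm{opt}\le(1+20\delta)\,\mathrm{opt}.$$
The cost of a clustering is at most its weight. All six repetitions fail with probability at most $(3/4)^6<1/5$.

We have $H/\lambda=4n^2/\delta$ and $|\mathcal L|\le(|\mathcal S|+1)^{1769}$. By Lemmas 6 and 10, the running time is $(1/\varepsilon)^{O(d)}n^{O(1)}$. This is the second bound of the theorem.

For the first bound, apply (F3) and run Algorithm 2 on the image of $P$, keeping the same feasible sets. By (F1), the map multiplies the cost of *every* subset of $P$ by a factor in $[1,1+\delta]$. The approximation ratio is thus at most $(1+\delta)(1+20\delta)\le1+\varepsilon$, and the failure probability is at most $1/10+1/5<1/3$. The new dimension is $O(\varepsilon^{-2}\log n)$, so the total time is
$$O(nd\,\varepsilon^{-2}\log n)+n^{O(\varepsilon^{-2}\log(1/\varepsilon))}.\qquad∎$$

**A Word on Constants and Randomness.** The constants in the exponents of Theorem 1 are very large, and we have not tried to reduce them. We do not know whether that theorem can be derandomized, or whether $\varepsilon^{-2}\log(1/\varepsilon)$ is the right order for the exponent.

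## References

- [ABM+24] M. Abrahamsen, S. de Berg, L. Meijer, A. Nusser, L. Theocharous. Clustering with few disks to minimize the sum of radii. SoCG 2024. arXiv:2312.08803.
- [Ban51] T. Bang. A solution of the "plank problem". *Proc. Amer. Math. Soc.* 2, 1951.
- [Bar96] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. FOCS 1996.
- [BBC25] S. Bagheri Nezhad, S. Bandyapadhyay, T. Chen. Polynomial-time constant-approximation for fair sum-of-radii clustering. arXiv:2504.14683.
- [BBGH24] S. Banerjee, Y. Bartal, L.-A. Gottlieb, A. Hovav. Novel properties of hierarchical probabilistic partitions and their algorithmic applications. FOCS 2024.
- [BBGH25] S. Banerjee, Y. Bartal, L.-A. Gottlieb, A. Hovav. Improved fixed-parameter bounds for min-sum-radii and diameters $k$-clustering and their fair variants. arXiv:2501.17708.
- [BC25] S. Bandyapadhyay, T. Chen. Improved FPT approximation for sum of radii clustering with mergeable constraints. APPROX 2025.
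- [BERW24] M. Buchem, K. Ettmayr, H. K. K. Rosado, A. Wiese. A $(3+\epsilon)$-approximation algorithm for the minimum sum of radii problem with outliers and extensions for generalized lower bounds. SODA 2024.
- [BP26] E. Bakaev, A. Polyanskii. Optimal partial plank coverings. arXiv:2607.27483.
- [CDH+24] L. Carta, L. Drexler, A. Hennes, C. Rösner, M. Schmidt. FPT approximations for fair $k$-min-sum-radii. arXiv:2410.00598.
- [CFK+15] M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.
- [CKLV17] F. Chierichetti, R. Kumar, S. Lattanzi, S. Vassilvitskii. Fair clustering through fairlets. NIPS 2017.
- [CP04] M. Charikar, R. Panigrahy. Clustering to minimize the sum of cluster diameters. *J. Comput. Syst. Sci.* 68, 2004.
- [DHL+23] L. Drexler, A. Hennes, A. Lahiri, M. Schmidt, J. Wargalla. Approximating fair $k$-min-sum-radii in Euclidean space. arXiv:2309.00834.
- [FG26] G. D. da Fonseca, Y. Gerard. Faster sum-of-radii clustering with few balls. arXiv:2612.01186.
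- [FJF+27] H. Feng, X. Jin, C. Fan, Z. Li, J. Huang, Q. Feng. Minimum sum of radii with outliers: a deterministic PTAS in $n^{O(\log(1/\varepsilon))}$ time. arXiv:2612.42237.
- [Gad26] A. Gadekar. On the parameterized approximability of (mergeable) sum of radii clustering. arXiv:2605.06398.
- [GG45] A. W. Goodman, R. E. Goodman. A circle covering theorem. *Amer. Math. Monthly* 52, 1945.
- [GGY26] F. Grandoni, A. Gupta, J. Yadav. A PTAS for the minimum sum of radii problem. arXiv:2612.20647.
- [GKK+10] M. Gibson, G. Kanade, E. Krohn, I. A. Pirwani, K. Varadarajan. On metric clustering to minimize the sum of radii. *Algorithmica* 57, 2010.
- [JL84] W. B. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.
- [MN07] M. Mendel, A. Naor. Ramsey partitions and proximity data structures. *J. Eur. Math. Soc.* 9, 2007.
- [She15] V. Shenmaier. Complexity and approximation of the smallest $k$-enclosing ball problem. *European J. Combin.* 48, 2015.
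- [Yıl08] E. A. Yıldırım. Two algorithms for the minimum enclosing ball problem. *SIAM J. Optim.* 19, 2008.

## A Omitted Proofs

### A.1 The Carving Algorithm

*Proof of Lemma 5.* On a path in the recursion tree, let $Z_i$ denote the argument of the call with parameters $(i,1)$. These sets are nested, and $\operatorname{diam}(Z_i)\le R_i$.

**Running time.** Fix a path from a root to a leaf. Put $n_i=|Z_i|$, and $n_i=1$ if the path does not reach level $i$. Let Carving$(Y,i,J_i)$ be its last call at level $i$. Then $Y$ was obtained by removing $J_i-1$ pieces from $Z_i$.

Let $b=\max_{x\in Y}|Y\cap B(x,\rho_i)|$. By the choice of centers, each of those pieces has at least $b$ points, and so does $Y$. Hence $J_ib\le n_i$. If $Z_{i+4}$ exists, it is a subset of $Y$ of diameter at most $R_{i+4}=\rho_i$. So $n_{i+4}\le b$ in either case, and
$$\prod_iJ_i\le\prod_i\frac{n_i}{n_{i+4}}\le n^4.$$

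Within a level, the value $2j$ is squared from one call to the next. The product of the values $2j$ along the path is thus at most
$$\prod_i(2J_i)^2\le4^{\ell+1}n^8=:\Gamma.$$
In particular, the path has at most $\log_2\Gamma$ calls. A call with parameter $j$ has at most $(2j)^{272K+6}$ children. A uniformly random descent from the root therefore reaches each leaf with probability at least $\Gamma^{-(272K+6)}$, so there are at most $\Gamma^{272K+6}$ leaves. Every call has $j\le n$ and does polynomial work itself. As $2^\ell\le2nH/\lambda$, the time bound follows.

**Good steps.** Fix a $(\lambda,H)$-sparse clustering $\mathscr D$ and a point $p_D$ in each cluster $D$. Set $K'=2176K^2$, and choose a positive integer $L$ with $2^L\ge384(K+K'L)$. Put $m_0=K+K'L$ and $m=m_0+K'$.

The *objects* of $Z_i$ are of two kinds:

- the clusters contained in $Z_i$;
- for every cluster $D$ split by $Z_i$, the *guard* $Z_i\cap B(p_D,3R_{i+L})$, if it is nonempty.

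At a step of level $i$, an object is *intact* if it is contained in the current set $Y'$. Let $\kappa$ be the total diameter of the intact objects met by the new piece $Q$. The step is *good* if $Q$ splits no intact guard and at most $128K\kappa/\rho_i$ intact clusters. A trial is good if all its steps are. A call is good if all trials from which it descends are.

Suppose that $Z_i$ splits at most $m_0$ clusters. Then its guards have total diameter at most $6m_02^{-L}R_i\le\rho_i/4$. By (S1), the clusters inside $Z_i$ have total diameter at most $16K\rho_i$. An object is no longer intact once a piece has met it. So along any sequence of steps that successively carve $Z_i$,
$$\sum\kappa\le17K\rho_i.\tag{8}$$
If a cluster inside $Z_i$ is split by a piece or a remainder, then it is split, while intact, by the first piece that meets it. If the steps are good, (8) bounds the number of these clusters by $128K\cdot17K=K'$.

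**Claim A.** *For a good call at level $i$, the set $Z_i$ splits at most $m_0$ clusters.*

We use induction on $i$. The component $Z_0$ splits no cluster, as clusters have diameter at most $H$. For a cluster $D$ split by $Z_i$, let $h(D)<i$ be the largest $h$ with $D\subseteq Z_h$. Then $D$ is split by the piece $Z_{h(D)+1}$. By induction and the preceding paragraph, each value of $h(D)$ occurs at most $K'$ times.

By (S1), at most $K$ clusters of diameter at least $R_i$ meet $Z_i$. Let $D$ and $D'$ be two clusters of smaller diameter that are split by $Z_i$. Suppose that $h(D)<h(D')=h\le i-L$. Then $Z_h$ splits $D$. All points of $D'$ are within distance $3R_i\le3R_{h+L}$ of $p_D$, so $D'$ lies in the guard of $D$ in $Z_h$. The first piece that meets this guard contains it, and hence contains $D'$. Pieces are disjoint, so $Z_{h+1}$ cannot split $D'$, a contradiction.

Among the clusters of diameter below $R_i$, there is thus at most one value $h(D)\le i-L$, and at most $L$ values altogether. This gives the bound $K+K'L=m_0$.

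**Claim B.** *A trial of a good call with parameter $j$ is good with probability at least $\frac12(2j)^{-272K}$.*

Write $\rho=\rho_i$, and condition on everything that precedes a given step. We first show that
$$\mathbb E\big[\mathbf 1_{\text{good}}\,e^{4\beta\kappa}\big]\ge1-(2j)^{-2}.\tag{9}$$
The density of $\tau$ on $[0,2\rho]$ is at least $\beta e^{-\beta\tau}$. An intact object $O$ is split for an interval of values of $\tau$ of length at most $\operatorname{diam}(O)$. Call $\tau$ *free* if it lies in none of these intervals, and let $u(\tau)$ be the measure of the free values in $[0,\tau]$. If the interval of $O$ meets $[0,\tau]$, then the piece for $\tau$ meets $O$. Hence $\kappa(\tau)\ge\tau-u(\tau)$.

Suppose first that $u(\rho)\ge\rho/2$. Free values give good steps, so the expectation in (9) is at least
$$\int_0^\rho\mathbf 1_{\text{free}}(\tau)\,\beta e^{-\beta u(\tau)}\,\mathrm d\tau=1-e^{-\beta u(\rho)}\ge1-(2j)^{-2}.$$

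Otherwise, $\kappa(\tau)\ge\rho/2$ for all $\tau\in[\rho,2\rho]$. Such a step is good if it splits no intact guard and at most $64K$ intact clusters. The first condition excludes a set of measure at most $\rho/4$. By Markov's inequality, the second excludes a set of measure at most $16K\rho/(64K)=\rho/4$. The expectation is therefore at least
$$\frac\rho2\cdot\beta e^{-2\beta\rho}\cdot e^{2\beta\rho}=2\ln(2j)>1.$$
This proves (9).

A trial has at most $2j^2$ steps. Applying (9) to each in turn gives
$$\mathbb E\big[\mathbf 1_{\text{trial good}}\,e^{4\beta\sum\kappa}\big]\ge\big(1-(2j)^{-2}\big)^{2j^2}\ge\tfrac12.$$
By Claim A and (8), we always have $e^{4\beta\sum\kappa}\le(2j)^{272K}$. Claim B follows.

**Claim C.** *The sets recorded by a good call and its descendants resolve its argument with probability at least $1/2$.*

We use induction from the bottom of the recursion, whose depth is bounded. At level $\ell$, the argument has diameter at most $\lambda$ and is resolved by (S2).

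At any other level, Claim B shows that some trial is good with probability at least $1-e^{-2}$. Condition on the steps of all trials, and consider the first good one. It passes at most $2j^2$ sets to the recursion, each to $4j^2$ independent good calls. By induction, all these sets are resolved, except with probability at most $2j^2\cdot2^{-4j^2}\le1/8$.

The argument $Y$ and each remainder of this trial split at most $m_0$ clusters that are split by $Z_i$, and at most $K'$ clusters inside $Z_i$. Putting the pieces back in reverse order thus shows that $Y$ is resolved. The failure probability is at most $e^{-2}+1/8<1/2$.

Finally, the initial calls are good. By Claim C, all components are resolved, except with probability at most $n2^{-(n+1)}\le1/2$. Unions of components split no cluster, so $P$ is then resolved as well. ∎

### A.2 A Linear-Time Scheme for Few Clusters

Fix an optimal feasible clustering and set $\delta=\varepsilon/6$. For a nonempty $X\subseteq P$, let $\mu$, $o$ and $\nu$ be the distribution, mean and variance from (F2). Put $R(X)=\max_{p\in X}\|p-o\|$. If $R=R(X)>0$, a *random cut* of $X$ draws $q$ from $\mu$ and $\theta$ uniformly from $[-R,R]$. It divides $X$ according to whether $f(p)\le\theta$, where
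$$f(p)=\langle q-o,\,p-o\rangle/R.$$

**Lemma 12.** *Let $X$ be a union of optimal clusters of total cost $S<(1-3\delta)R(X)$. With probability at least $\delta/2$, a random cut divides $X$ into two nonempty unions of optimal clusters.*

*Proof.* Let $B(c_i,r_i)$ be the minimum enclosing balls of the optimal clusters in $X$. Set $c=\sum_ir_ic_i/S$. If $S=0$, let $c$ be any one of the centers.

Fix $q$. The function $f$ is $1$-Lipschitz, so it maps the $i$-th cluster into $[f(c_i)-r_i,f(c_i)+r_i]$. Let $\gamma(q)$ be the measure of the thresholds in $[\min_Xf,f(q))\subseteq[-R,R]$ that avoid all these intervals. Each such threshold gives a cut as required.

Number the intervals by non-increasing right endpoint. The center $c_i$ lies in the convex hull of its cluster, so $f(c_i)\ge\min_Xf$. To the right of $f(c_i)$, the intervals cover a length of at most $r_i+2\sum_{j<i}r_j$. Thus
$$f(q)-f(c_i)\le\gamma(q)+r_i+2\sum_{j<i}r_j.$$
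Averaging with weights $r_i/S$ gives $f(q)-f(c)\le\gamma(q)+S$. For $S=0$, this holds directly.

The point $c$ does not depend on $q$, and $\mathbb E[q]=o$. Hence $\mathbb E[f(c)]=0$, while $\mathbb E[f(q)]=\nu/R\ge(1-2\delta)R$. We conclude that $\mathbb E[\gamma(q)]\ge\delta R$, so the success probability is at least $\delta R/(2R)$. ∎

*Proof of Theorem 2.* One *run* starts with $X=P$ and proceeds recursively. If $R(X)=0$, it keeps $X$ as a cluster. Otherwise, a fair coin decides whether to keep $X$ or to apply a random cut and process both sides. The run is discarded if a side is empty, if it attempts a $k$-th cut, or if a final cluster is infeasible. The *score* of a clustering is the sum of $R(X)$ over its clusters, which is at least its cost.

Call a run *correct* if it keeps $X$ exactly when the optimal clusters in $X$ cost at least $(1-3\delta)R(X)$, and all its cuts succeed in the sense of Lemma 12. A correct run makes at most $k-1$ cuts and flips at most $2k-1$ coins. Its output is feasible by mergeability and has score at most $\mathrm{opt}/(1-3\delta)\le(1+\varepsilon)\mathrm{opt}$.

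A run is correct with probability at least $\frac12(\delta/8)^{k-1}$ and takes time $O(knd/\delta)$. We perform $\lceil4(8/\delta)^{k-1}\rceil$ runs and return the output of least score, or $\{P\}$ if there is none. This takes time $O(k(48/\varepsilon)^knd)$ and fails with probability at most $e^{-2}$.

For the deterministic bound, note that in Lemma 12 one of the $O(1/\delta)$ points $q$ in the support of $\mu$ has $\gamma(q)\ge\delta R$. Its successful thresholds, as counted there, form at most $k-1$ open intervals. One of these contains an integer multiple of $\delta R/k$. So $O(k/\delta^2)$ candidates per cut suffice. Enumerating them together with the coin flips takes time $(k/\varepsilon)^{O(k)}nd$. ∎

## B Hardness with Respect to the Accuracy

*Proof of Theorem 3.* Deciding whether a regular graph $G=(V,E)$ has an independent set of size $t$ is W[1]-hard with respect to $t$ [CFK+15, Chapter 13]. Let $\Delta$ be the degree.

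We may assume that $\Delta>(440t^3)^2$. Otherwise, either the greedy algorithm finds an independent set of size $t$, or $|V|<t(\Delta+1)$ is bounded in terms of $t$. We may also assume that $|E|\ge t\Delta$, since otherwise the answer is no. With $e_v$ denoting the unit vectors of $\mathbb R^V$, set
$$P=\{e_u+e_v: uv\in E\},\qquad k=|E|-t\Delta+1.$$

Suppose that $J$ is an independent set of size $t$. The $t\Delta$ edges incident with $J$ give points at distance $\sqrt{2-1/t}$ from $\frac1t\sum_{v\in J}e_v$. Making all other points singletons shows that $\mathrm{opt}\le\sqrt{2-1/t}$.

Conversely, suppose that some $k$-clustering costs at most $r=\sqrt{2-1/(t+0.1)}$. Distinct points have distance at least $\sqrt2$, so two clusters with more than one point would together cost at least $\sqrt2>r$. Hence one cluster $C$ has at least $t\Delta$ points. Let $C\subseteq B(c,r)$. Every $p\in C$ has $\|p\|^2=2$, so $c\ne0$ and
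$$\langle c,p\rangle\ge\tfrac12\big(2-r^2+\|c\|^2\big)\ge\|c\|\sqrt{2-r^2}.$$
The vector $y=c/(\|c\|\sqrt{2-r^2})$ thus satisfies $\|y\|^2=t+0.1$, and $y_u+y_v\ge1$ for every edge $uv$ of $C$.

Call $v$ *heavy* if $y_v\ge1-\frac1{20t}$. If an edge of $C$ has no heavy endpoint, then both its endpoints have value above $\frac1{20t}$. At most $440t^3$ vertices have such a value, so there are fewer than $\Delta$ such edges. Consequently, at least $t$ vertices are heavy.

Let $J$ consist of $t$ heavy vertices. They contribute at least $t-0.1$ to $\|y\|^2$. Every other vertex therefore has $y_v^2\le0.2$, and hence $y_v<1/2$. So every edge of $C$ has an endpoint in $J$. As there are at least $t\Delta$ such edges, $J$ is independent.

Finally, for $\varepsilon=1/(200t^2)$ we have
$$\frac{r^2}{2-1/t}\ge1+\frac1{22t^2}\ge(1+\varepsilon)^4.$$
Compute a $(1+\varepsilon)$-approximate clustering, and estimate its cost from above within a factor of $1+\varepsilon$ by (F2). The estimate is at most $r$ if and only if $G$ has an independent set of size $t$. ∎
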